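\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
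\allowdisplaybreaks

\title{The block size threshold for universality of\\ high-dimensional least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study least squares in proportional dimension when the covariates consist of independent blocks of size at most $d$, with bounded covariance and bounded $q$-th coordinate moments, $q>2$. We determine, up to logarithmic factors, the largest $d$ that guarantees Gaussian universality of the minimized risk for every regularizer and every subset of the unit cube. The threshold is $n^{\gamma(q)}$, where $\gamma(q)=\min\{1-2/q,\,(2q-4)/(3q-4)\}$. It equals $n^{7/11}$ under the moment condition with which Tsuda and Imaizumi obtained $n^{1/4}$, and $n^{2/3}$ for bounded covariates. For $q>4$, universality therefore extends beyond $d=\sqrt n$, where linear predictors can cease to be asymptotically normal. We also find the threshold for every sup-norm constraint on a Euclidean ball, including the case of no such constraint. The matching counterexamples use isotropic designs, convex sets and small noise. Above $n^{2/3}$, even the distribution of a ridge estimator with a large fixed penalty and sign covariates can fail to be universal.
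\end{abstract}
\maketitle

\section{Introduction}

Consider $n$ independent observations from the linear model
\[
Y_i=X_i^\top\theta_0+\xi_i,\qquad i=1,\dots,n,
\]
whose dimension $p$ is proportional to $n$, and estimate $\theta_0$ by regularized least squares. In terms of the error $w=\theta-\theta_0$ and the design $\bX=(X_1,\dots,X_n)^\top$, the empirical risk is
\begin{equation}\label{eq:risk}
H(w,\bX)=\frac1n\|\bX w-\xi\|^2+R(w).
\end{equation}
Suppose that the coordinates of $X_i$ fall into independent blocks of size at most $d$, with arbitrary dependence inside each block. We ask how large $d$ can be if the minimum of \eqref{eq:risk} over every subset of a cube is to behave as it does for Gaussian covariates.

Exact asymptotics for such estimators are usually derived for Gaussian designs \cite{BM,TAH}, and universality theorems transfer them to other designs \cite{KM,OT,MS,HS}. It is useful to allow arbitrary constraint sets, because comparing constrained and unconstrained minima locates the estimator. Han and Shen \cite{HS} carried out this program for independent entries.

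For block dependent covariates, Lahiry and Sur \cite{LS} proved universality when $d=o((n/\log n)^{1/5})$, assuming sub-Gaussian rows and diagonal covariance. Tsuda and Imaizumi \cite{TI} assumed only coordinate moments and a bounded covariance, treated general losses, and reached $d=n^{1/4}$ up to logarithms. There is a natural barrier at $d=\sqrt n$. Beyond it, $X_i^\top w$ need not be asymptotically normal even when the coordinates of $\sqrt n X_i$ and $w$ are bounded, so the pointwise normality condition of \cite{MS} can fail.

We show that least squares has a different threshold. Suppose that the coordinates of $\sqrt nX_i$ have $q$ bounded moments, and that $w$ ranges over a subset of $\{\|w\|_\infty\le L,\ \|w\|\le\sqrt p\}$. Then universality is governed by
\begin{equation}\label{eq:delta}
\delta_n=\max\Big\{\frac Dn,\ \frac{Ddr}{n^2}\Big\},\qquad D=d^{q/(q-2)},\qquad r=\min\{L^2d,n\}.
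\end{equation}
Theorem \ref{thm:upper} proves universality when $\delta_n$ is below a negative power of $\log n$. Theorem \ref{thm:lower} constructs a counterexample whenever $\delta_n$ exceeds a constant. For the unit cube, the critical block size is $n^{2/3}$ with bounded coordinates, and $n^{7/11}$ with the sixteen moments that \cite{TI} requires for the squared loss. With the same sixteen moments, the sup-norm constraint can be dropped altogether up to $d=n^{7/15}$, again up to logarithms.

The main difficulty is the positive result. We split the parameter set into $e^{o(n)}$ cells. Within a cell, the rare large contributions to $\bX w$ hardly depend on $w$, so they act as additional noise. This noise may be far from Gaussian. Once the rest of the design has been made Gaussian, however, rotation invariance shows that only its length matters, and a chaining argument controls that length in all cells at once.

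Several ideas come from earlier work. The Lindeberg method with a soft minimum is used in \cite{Ch,KM,HS,TI}. Oymak and Tropp \cite{OT} dissect the parameter set and take a union bound over its pieces, for designs with independent entries. Keeping a small non-Gaussian component and replacing only its complement appears in \cite{WHLFM,MW}. It is also known that the squared loss can be universal without pointwise normality. Yaakoubi et al.\ \cite{YLTL} show this for smooth strongly convex regularizers, and Koehler and Sohn \cite{KS} for convex domains by means of self-concordant barriers. Our result needs no convexity and locates the point at which universality stops. The main counterexample is related to an observation of Dudeja, Sen and Lu \cite{DSL}: for certain Hadamard and cosine sensing matrices, $\bX^\top\bX\one$ is not approximately Gaussian. To our knowledge, the threshold \eqref{eq:delta} is new in both directions.

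\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\one$ for a vector of ones, $1_E$ for an indicator, and $Y^\circ=Y-\E Y$. Throughout, $n\ge3$ and $\ell=\log n$. Positive constants $C,c$ may change from line to line and depend only on the parameters $\tau,q,M$ introduced below. For $q=\infty$, exponents are read as limits, so that $D=d$. To \emph{clip} a vector at $x$ is to project each coordinate onto $[-x,x]$. For $t>0$, set
\[
\|v\|_{[t]}=\Big(\sum_i\min\{v_i^2,t^2\}\Big)^{1/2}.
\]
This functional satisfies the triangle inequality, and $\|v\|_{[t]}\le\|v\|$.

\section{Setup with block dependence}

\subsection{Constrained least squares}
For $L\in[1,\infty]$, let
\[
\mK_L=\{w\in\R^p:\|w\|_\infty\le L,\ \|w\|\le\sqrt p\}.
\]
Thus $\mK_1=[-1,1]^p$, and $\mK_\infty$ is a Euclidean ball. The regularizer $R$ is any deterministic real function that is bounded below on $\mK_L$. For nonempty $\mS\subset\mK_L$, define
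\[
\Phi(\mS,\bX)=\inf_{w\in\mS}H(w,\bX).
\]

\subsection{Basic assumptions}
\begin{assumption}[Dimension]\label{a:dim}
For some $\tau\in(0,1)$, we have $\tau\le p/n\le1/\tau$.
\end{assumption}

\begin{assumption}[Covariates and noise]\label{a:mom}
The rows $X_i$ are i.i.d.\ with mean zero and covariance $\Sigma/n$, where $\|\Sigma\|\le M$. For some $q\in(2,\infty]$, every coordinate of $\sqrt nX_i$ has $L^q$ norm at most $M$. The noise is deterministic, with $\|\xi\|_\infty\le M$.
\end{assumption}

Random noise is discussed in Remark \ref{rem:noise}.

\subsection{Dependence structure}
\begin{definition}
Let $1\le d\le p$. The design is \emph{$d$-block dependent} if $\{1,\dots,p\}$ has a partition $B_1,\dots,B_k$ with $|B_j|\le d$ such that the corresponding subvectors of $X_i$ are mutually independent.
\end{definition}

Mutual independence is the property used in the replacement argument of \cite{TI}. We write $X_{ij}$ and $w_j$ for the subvectors of $X_i$ and $w$ indexed by $B_j$. After merging blocks of size at most $d/2$, we may assume $k\le3p/d$. Note that $\|w_j\|^2\le Cr$ for $w\in\mK_L$.

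All our counterexamples use the following design.

\begin{example}[Hadamard blocks]\label{ex}
Let $d\ge2$ be a power of two and $p=kd$. Let $\mathsf h_1,\dots,\mathsf h_d$ be an orthonormal basis of $\R^d$ with entries $\pm d^{-1/2}$ and $\mathsf h_1=d^{-1/2}\one$. Put $\mu_1=1/D$ and $\mu_a=(1-1/D)/(d-1)\ge1/d$ for $a\ge2$. Independently for each $(i,j)$, set
\[
X_{ij}=\pm\,\mathsf h_a/\sqrt{n\mu_a}\quad\text{with probability }\mu_a/2\text{ for each sign.}
\]
Then $\Sigma=I$. For finite $q$, each coordinate of $\sqrt nX_i$ has $q$-th moment at most $D^{-1}(D/d)^{q/2}+1=2$. For $q=\infty$, these coordinates are signs. We denote by $\bO$ the orthogonal matrix that expands every block in the basis $(\mathsf h_a)$.
\end{example}

\section{Main results}

\subsection{Universality below the threshold}
Let $\bG$ have i.i.d.\ rows with law $N(0,\Sigma/n)$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a:dim} and \ref{a:mom} hold and that the design is $d$-block dependent. There are $c=c(q)>0$ and $C=C(\tau,q,M)$ such that, with $\Delta_n=\delta_n^{c}\log n$,
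\[
\Pr\big(|\Phi(\mS,\bZ)-\E\Phi(\mS,\bG)|>C\Delta_n\big)\le C\Delta_n,\qquad \bZ\in\{\bX,\bG\},
\]
for every $L\in[1,\infty]$, every nonempty $\mS\subset\mK_L$ and every $R$. In particular, if $g$ is $1$-Lipschitz and $|g|\le1$, then
\begin{equation}\label{eq:test}
|\E g(\Phi(\mS,\bX))-\E g(\Phi(\mS,\bG))|\le C\Delta_n .
\end{equation}
\end{theorem}

The exponent $c$ given by the proof is small, and we have not tried to optimize it.

\subsection{Failure above the threshold}

\begin{theorem}\label{thm:lower}
For every $\tau\in(0,1)$ and $q\in(2,\infty]$, there are $C_0,c_0>0$ such that the following holds for all large $n$. Let $p$ satisfy Assumption \ref{a:dim}, and let $d\le p$ and $L\in[1,\infty]$ satisfy $\delta_n\ge C_0$. Then there are a $d$-block dependent design, satisfying the covariate conditions of Assumption \ref{a:mom} with $\Sigma=I$ and $M=2$, and a compact convex set $\mS\subset\mK_L$ such that
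\[
\Pr\big(|\Phi(\mS,\bX)-\E\Phi(\mS,\bG)|\ge c_0\big)\ge c_0
\]
for $R=0$ and every $\xi$ with $\|\xi\|\le c_0\sqrt n$.
\end{theorem}

The two terms of $\delta_n$ correspond to two features of Example \ref{ex}. If $D\gg n$, the direction $\mathsf h_1$ is never observed in most blocks. To interpret the second term, take $q=\infty$ and $L=1$. The vector $\bX\one$ has at most about $n^2/d^2$ nonzero coordinates, and each row of $\bX$ has about $n/d$ nonzero Hadamard coefficients. The gradient $\bX^\top\bX\one$ therefore has at most about $n^3/d^3$ nonzero Hadamard coefficients. When $d\gg n^{2/3}$ it is sparse, whereas its Gaussian counterpart is not.

Say that \emph{universality holds on} a set $\mK$ if the left side of \eqref{eq:test} tends to zero uniformly in $\mS\subset\mK$, $R$ and $g$.

\begin{corollary}\label{cor:cube}
Let $\gamma=\min\{1-2/q,\ (2q-4)/(3q-4)\}$. Consider $d$-block dependent designs under Assumptions \ref{a:dim} and \ref{a:mom}, with $M\ge2$.
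\begin{enumerate}
\item[(i)] There is $K=K(q)$ such that universality holds on $[-1,1]^p$ if $d\le n^\gamma/\log^Kn$. It fails for some design if $d\ge Cn^\gamma$.
\item[(ii)] If $d\le n^{\gamma'}$ for a fixed $\gamma'<\gamma$, then universality holds on $[-L_n,L_n]^p$ whenever $1\le L_n=n^{o(1)}$.
\item[(iii)] Statement (i) holds for the ball $\mK_\infty$ with $\gamma$ replaced by $(q-2)/(2q-2)$.
\end{enumerate}
\end{corollary}

For the squared loss, Assumption 3 of \cite{TI} is the case $q=16$. The exponent $1/4$ in their Corollary 2 can thus be raised to $7/11$ for this loss, and no further.

\begin{remark}[Beyond the central limit theorem]
In Example \ref{ex} with $q=\infty$, we have $\E|X_i^\top\one|\le p/(d\sqrt n)$. If $d\gg\sqrt n$, then $X_i^\top\one\to0$ in $L^1$, although its variance is $p/n$. At $d\asymp n^{0.6}$, for instance, the absolute loss is not universal even for $\mS=\{\one\}$ and $\xi=0$, while the squared loss is universal on every subset of the cube.
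\end{remark}

\begin{remark}[Random noise]\label{rem:noise}
If $\inf_\mS R=0$, then $\sqrt{n\Phi}$ is $1$-Lipschitz in $\xi$. For i.i.d.\ noise with a fixed law of finite variance, independent of the design, we may therefore clip $\xi$ at a large constant and condition on it. Hence universality on $\mK_L$ still holds when $\Delta_n\to0$.
\end{remark}

\section{Outline of proof}\label{sec:outline}

We describe the proof of Theorem \ref{thm:upper}. The statements of this section are combined in Appendix \ref{app:main} and proved in Appendix \ref{app:lemmas}.

\subsection{Overview and parameters}
Normalize $\inf_\mS R=0$. For $\mC\subset\mS$ and residual vectors $v(w)\in\R^n$, define
\[
\Psi(\mC,v(w))=\inf_{w\in\mC}\big(\|v(w)\|^2+nR(w)\big)^{1/2},
\]
and define $\Psi_t$ in the same way with $\|\cdot\|_{[t]}$. Replacing $v$ by $v'$ changes $\Psi$ by at most $\sup_w\|v(w)-v'(w)\|$, and changes $\Psi_t$ by at most $\sup_w\|v(w)-v'(w)\|_{[t]}$. For a Gaussian design with row covariance at most $CI/n$ and fixed noise, $\Psi$ is a $C$-Lipschitz function of a standard Gaussian matrix. Hence
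\begin{equation}\label{eq:gc}
\Pr(|\Psi-\E\Psi|>x)\le2e^{-cx^2}.
\end{equation}

Let $q_0=\min\{q,3\}$, and define $A,\eta,\eps$ by
\[
\delta_n=A^{-22-46/(q_0-2)},\qquad \eta=A^{-(q_0-2)/2},\qquad \eps=\eta^{1/12}.
\]
We prove the theorem with $\Delta_n=\sqrt\eps\,\ell$. Since $\delta_n\ge1/n$, it is trivial unless $n$ is large and $\eps\le1/\ell$, which we now assume. Set
\[
\nu=\sqrt{d/n},\qquad \kappa_m=A^m\nu\ \ (m=1,2,3),\qquad t=\frac{A^{-10}}{\nu},\qquad b=A^{-11}\min\Big\{1,\sqrt{\frac n{dr}}\Big\}.
\]
These choices give
\begin{equation}\label{eq:par}
\begin{gathered}
A^{-1}\le\eta^2,\qquad n^{-1}\le\nu^2\le\delta_n\le A^{-68},\qquad k\nu^2\le C,\\
b\sqrt r\le t/A,\qquad db^2\ge A^{-22},\qquad D/(nb^2)=A^{-46/(q_0-2)}.
\end{gathered}
\end{equation}
Our goal is the estimate
\begin{equation}\label{eq:goal}
\Pr\big(|\Psi(\mS,\bX w-\xi)-\E\Psi(\mS,\bG w-\xi)|>C\sqrt{\eps n}\big)\le C\eps .
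\end{equation}

\subsection{Reduction to regular designs}
Call a design \emph{regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] Its rows are i.i.d.\ and centered, with independent blocks and covariance at most $CI/n$.
\item[(R2)] Each $X_{ij}$ takes at most $n^{10}$ values, all of norm at most $2b$.
\item[(R3)] $\E\|X_{ij}\|^21_{\{\|X_{ij}\|>\kappa_1\}}\le C\eta^2\nu^2$.
\end{enumerate}

\begin{lemma}\label{lem:red}
It suffices to prove \eqref{eq:goal} for regular designs and finite sets $\mS$ with $\log|\mS|\le Cn\ell$.
\end{lemma}

We assume these conditions in the rest of the section. The next lemma allows us to cap the loss without changing its minimum.

\begin{lemma}\label{lem:cap}
Let $\mC\subset\mS$, let $\bZ$ have independent rows, and let $\zeta\in\R^n$ be deterministic. Let $\rho_i$ be even and nondecreasing on $[0,\infty)$, with $\rho_i(x)\le x^2$ and equality for $|x|\le t_i$. Then
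\[
\min_{w\in\mC}\Big\{\sum_i\rho_i(Z_i^\top w+\zeta_i)+nR(w)\Big\}=\Psi(\mC,\bZ w+\zeta)^2
\]
outside an event of probability at most $\sum_i\max_{w\in\mC}\Pr(|Z_i^\top w+\zeta_i|\ge t_i)$.
\end{lemma}

\subsection{Cells and decoupling}
We use the dual Sudakov inequality \cite{PT} in the following form. If $N$ is a seminorm on $\R^p$, $\mathsf g$ is a standard Gaussian vector and $x>0$, then $\mK_\infty$ can be partitioned into at most
\begin{equation}\label{eq:sud}
\exp\big(Cp\,(\E N(\mathsf g))^2/x^2\big)
\end{equation}
sets of $N$-diameter at most $x$.

Let $\bU$ have blocks $U_{ij}=(X_{ij}1_{\{\|X_{ij}\|>\kappa_1\}})^\circ$. Define
\[
N_1(w)=\max\{|x^\top w_j|: j\le k,\ x\in\operatorname{supp}X_{1j},\ \|x\|\le\kappa_1\},\qquad N_2(w)=(\E\|\bU w\|^2)^{1/2}.
\]
Conditions (R2) and (R3) give $\E N_1(\mathsf g)\le C\kappa_1\sqrt\ell$ and $\E N_2(\mathsf g)\le C\eta\sqrt n$. By \eqref{eq:sud}, we can partition $\mS$ into at most $e^{C\eta n}$ deterministic \emph{cells} $\mC$, each with a \emph{representative} $s\in\mC$, such that
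\begin{equation}\label{eq:cell}
N_1(w-s)\le\kappa_2,\qquad N_2(w-s)^2\le\eta n\qquad(w\in\mC).
\end{equation}

Fix a cell, and put $\pi_j=\Pr(|X_{1j}^\top s_j|>\kappa_3)$. By Chebyshev's inequality, $\sum_j\pi_j\le C/\kappa_3^2$. If $\pi_j>\eta$, let $E_{ij}$ be the sure event and set $X'_{ij}=0$. Otherwise let
\[
E_{ij}=\{|X_{ij}^\top s_j|>\kappa_3\}\cup\{\|X_{ij}\|>\kappa_1\},
\]
which has probability at most $2\eta$. In this case, set $X'_{ij}=X_{ij}$ off $E_{ij}$, and on $E_{ij}$ draw $X'_{ij}$ afresh from the law of $X_{ij}$ given $E_{ij}^c$. In both cases $X'_{ij}$ is independent of $(1_{E_{ij}},X_{ij}1_{E_{ij}})$. Define three matrices, depending on the cell, by
\[
W_{ij}=(X'_{ij})^\circ,\qquad \Xi_{ij}=(X_{ij}1_{E_{ij}})^\circ,\qquad V_{ij}=(X'_{ij}1_{E_{ij}})^\circ .
\]
Then $\bX=\bW+\bXi-\bV$, all three matrices satisfy (R1), and $\bW$ is independent of $\bXi$. By \eqref{eq:cell},
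\begin{equation}\label{eq:small}
|W_{ij}^\top w_j|\le4\kappa_3,\qquad |V_{ij}^\top w_j|\le4\kappa_3\qquad(w\in\mC).
\end{equation}
The effective noise of the cell is $\zeta(s)=\bXi s-\xi$. Put $z_s^2=\E\|\zeta(s)\|^2$, so that $z_s^2\le Cn$.

\begin{proposition}\label{prop:dec}
For each cell and $w\in\mC$, the coordinates of
\[
(\bX w-\xi)-(\bW w+\zeta(s))=\bXi(w-s)-\bV w
\]
have variance at most $C\eta$. With probability at least $1-C\eps$, all these vectors have $\|\cdot\|_{[t]}$ at most $C\sqrt{\eps n}$.
\end{proposition}

\subsection{Length of the effective noise}
Most of $\|\zeta(s)\|^2$ may come from very few rows, so a direct union bound over cells is not available. Chaining gives the following statement for the capped length.

\begin{proposition}\label{prop:lln}
With probability at least $1-C\eps$, we have $\big|\|\zeta(s)\|_{[t']}^2-z_s^2\big|\le\eps n$ for all representatives $s$ and both $t'\in\{t/2,t\}$.
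\end{proposition}

\subsection{A Lindeberg principle with exponential tails}
For a given cell, let $\bG^W$ have i.i.d.\ centered Gaussian rows with the covariance of $W_1$. By rotation invariance,
\[
\psi_\mC(z)=\E\Psi(\mC,\bG^Ww+\zeta),\qquad\|\zeta\|=z,
\]
does not depend on the direction of $\zeta$. The function $\psi_\mC$ is $1$-Lipschitz.

\begin{proposition}\label{prop:lin}
Let $\zeta$ be deterministic, with $\|\zeta\|_\infty\le t/2$ and $\|\zeta\|\le C\sqrt n$. Then $T=\Psi_t(\mC,\bW w+\zeta)-\psi_\mC(\|\zeta\|)$ satisfies
\[
\Pr(T<-C\sqrt{\eps n})\le2e^{-\eps^4n},\qquad \Pr(T>C\sqrt{\eps n})\le2/n .
\]
\end{proposition}

The asymmetry is harmless. A lower bound on a minimum is needed in every cell, but an upper bound is needed in only one.

\section{Application to estimators}

Let $\hat w_\bX$ be a minimizer of $H(\cdot,\bX)$ over $\R^p$. As in \cite{HS,TI}, a gap between Gaussian minima excludes a region for the estimator.

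\begin{corollary}\label{cor:est}
Under the hypotheses of Theorem \ref{thm:upper}, suppose that $\mS\subset\mK_L$ is measurable and that $\E\Phi(\mS,\bG)\ge\E\Phi(\mK_L,\bG)+\rho_0$ for some $\rho_0>0$. Then $\Pr(\hat w_\bX\in\mS)\le C(1+\rho_0^{-1})\Delta_n$.
\end{corollary}

For $L=\infty$, no sup-norm bound on the estimator is involved. Such a bound is a hypothesis of the ridge and lasso theorem in \cite{TI}.

Above the threshold, the failure is visible in the ridge estimator
\[
\hat\theta_\bZ=(\bZ^\top\bZ+\lambda I)^{-1}\bZ^\top(\bZ\theta_0+\xi).
\]

\begin{theorem}\label{thm:ridge}
Under Assumption \ref{a:dim}, take the design of Example \ref{ex} with $q=\infty$, $d/n^{2/3}\to\infty$ and $d\le n/\log n$. Let $\theta_0=\one$. There are $\lambda_0,\sigma_0>0$, depending only on $\tau$, such that for $\lambda\ge\lambda_0$ and $\|\xi\|\le\sigma_0\sqrt n$, with probability tending to one,
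\[
\frac1p\|\bO\hat\theta_\bX\|_1\le\frac{\sqrt\tau}{4\lambda}
\qquad\text{and}\qquad
\frac1p\|\bO\hat\theta_\bG\|_1\ge\frac{\sqrt\tau}{2\lambda}.
\]
\end{theorem}

The statistic above is a $1$-Lipschitz function of $\hat\theta/\sqrt p$. The design is isotropic, has entries $\pm n^{-1/2}$, and obeys the Marchenko--Pastur law by \cite{BVZ}.

\section{Conclusion}

We have shown that $\delta_n$ determines, up to logarithms, when block dependence guarantees universality of least squares over arbitrary subsets of $\mK_L$. We do not know whether the logarithmic gap between Theorems \ref{thm:upper} and \ref{thm:lower} can be closed. The counterexamples also leave open that particular statistics, such as the squared error of the lasso, remain universal for larger blocks.

\appendix

\section{Proof of main results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}
We have $\E\Psi(\mS,\bG w-\xi)\le C\sqrt n$ and $\Phi=\Psi^2/n$. By \eqref{eq:gc}, the theorem therefore follows from \eqref{eq:goal}. Apply Lemma \ref{lem:red}, and set $\psi_*=\min_\mC\psi_\mC(z_s)$. We compare both terms in \eqref{eq:goal} with $\psi_*$.

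\emph{The design $\bX$.} Let $\bar\zeta(s)$ be $\zeta(s)$ clipped at $t/2$. Then $\|\bar\zeta\|=\|\zeta\|_{[t/2]}$, and a coordinatewise comparison gives
\[
\|\zeta-\bar\zeta\|_{[t]}^2\le\tfrac43\big(\|\zeta\|_{[t]}^2-\|\zeta\|_{[t/2]}^2\big).
\]
By Propositions \ref{prop:dec} and \ref{prop:lln}, with probability at least $1-C\eps$ every cell satisfies
\[
\big|\|\bar\zeta(s)\|-z_s\big|\le\sqrt{\eps n},\qquad
\big|\Psi_t(\mC,\bX w-\xi)-\Psi_t(\mC,\bW w+\bar\zeta(s))\big|\le C\sqrt{\eps n}.
\]
For each cell, condition on $\zeta(s)$, which is independent of $\bW$, and apply Proposition \ref{prop:lin} on the event $\|\bar\zeta(s)\|\le C\sqrt n$. Use its lower bound in all cells, at a total failure probability of at most $2e^{C\eta n-\eps^4n}$. Use its upper bound in one fixed cell that attains $\psi_*$. With probability at least $1-C\eps$, we obtain
\[
|\Psi_t(\mS,\bX w-\xi)-\psi_*|\le C\sqrt{\eps n}.
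\]
For fixed $w$, the variable $X_i^\top w$ has bounded variance, and its independent summands are bounded by $Cb\sqrt r\le Ct/A$. Since $t\ge A\ge\ell^{24}$, Bernstein's inequality gives $\Pr(|X_i^\top w-\xi_i|\ge t)\le n^{-2}$. By Lemma \ref{lem:cap}, we may replace $\Psi_t$ by $\Psi$ in the last display.

\emph{The design $\bG$.} Let $(\bG^W,\bG^\Xi,\bG^V)$ have i.i.d.\ centered Gaussian rows with the joint covariance of $(W_1,\Xi_1,V_1)$. Then $\bG^W+\bG^\Xi-\bG^V$ has the law of $\bG$, and $\bG^W$ is independent of $\bG^\Xi$. By the variance bound in Proposition \ref{prop:dec} and Gaussian concentration,
\[
\E\max_{w\in\mC}\|\bG^\Xi(w-s)-\bG^Vw\|\le C\sqrt\eta\,\big(\sqrt n+\sqrt{\log|\mS|}\big)\le C\sqrt{\eps n}.
\]
The variable $\|\bG^\Xi s-\xi\|$ has second moment $z_s^2$ and bounded variance. Conditioning on $\bG^\Xi$ therefore gives
\[
|\E\Psi(\mC,\bG w-\xi)-\psi_\mC(z_s)|\le C\sqrt{\eps n}.
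\]
By \eqref{eq:gc}, the largest deviation of $\Psi(\mC,\bG w-\xi)$ from its mean, over all cells, has expectation at most $C\sqrt{\eta n}$. Thus $|\E\Psi(\mS,\bG w-\xi)-\psi_*|\le C\sqrt{\eps n}$, which proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Round $d$ down to a power of two, which changes $\delta_n$ by a factor bounded in terms of $q$. We may also assume $p=kd$. Indeed, leftover coordinates can be filled with independent entries $\pm n^{-1/2}$ and set to zero in $\mS$, at the cost of halving $\tau$. Use the design of Example \ref{ex}. Since $\delta_n\le Dd/n$, we have $d\to\infty$.

It suffices to treat $\xi=0$ and then decrease $c_0$, because $\sqrt{n\Phi}$ is $1$-Lipschitz in $\xi$ and $\E\Phi(\mS,\bG)\le C$. By \eqref{eq:gc}, $\Phi(\mS,\bG)-\E\Phi(\mS,\bG)\to0$ in probability. We distinguish two cases according to a small constant $c_1$, which is chosen in the first.

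\emph{Case 1: $D<c_1n$.} Here $Ddr=\delta_nn^2$. Put $r_0=\min\{L^2d,p\}/4$ and $k_0=\lfloor p/(4r_0)\rfloor\in[1,k]$. Define $s$ by $s_j=\sqrt{r_0}\,\mathsf h_1$ for $j\le k_0$ and $s_j=0$ otherwise. Then $p/8\le\|s\|^2\le p/4$ and $\|s\|_\infty\le L/2$. For $0<\alpha\le1/2$, let
\[
\mT=\{v:\|v\|_\infty\le1,\ \|\bO v\|_\infty\le1\},\qquad \mS=s+\alpha\mT\subset\mK_L .
\]

We first bound the Gaussian minimum from above. By \v{S}id\'ak's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mT$ has Gaussian measure at least $(2/3)^{2p}$, and volume at least $(2\pi)^{p/2}(2/3)^{2p}\ge1$. By Urysohn's inequality, its mean width is at least that of the ball of unit volume, whose radius is at least $\sqrt{p/(2\pi e)}$. Gaussian concentration now gives $\max_{v\in\mT}\mathsf g^\top v\ge p/5$ with probability tending to one.

Conditioning on $\bG s$ gives the representation
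\begin{equation}\label{eq:gfield}
\bG^\top\bG s=n^{-1/2}\|\bG s\|\,\mathsf g+\omega s,
\end{equation}
where $\mathsf g$ is standard Gaussian and $\omega\to1$ in probability. For $v\in\mT$ we have $|s^\top v|\le\|\bO s\|_1\le p/\sqrt{r_0}=o(n)$. Since $\mT$ is symmetric, expanding the square shows that, with probability tending to one,
\[
n\Phi(\mS,\bG)\le\|s\|^2-c\alpha n+C\alpha^2n+o(n).
\]
Fix a small $\alpha$. Then $n\E\Phi(\mS,\bG)\le\|s\|^2-3c_2n$ for large $n$, where $\alpha$ and $c_2>0$ depend only on $\tau$.

For the Hadamard design, expanding the square gives
\[
n\Phi(\mS,\bX)\ge\|\bX s\|^2-\|\bO\bX^\top\bX s\|_1 .
\]
Each block of $\bO X_i$ has one nonzero coordinate, so
\[
\|\bO\bX^\top\bX s\|_1\le\sum_{i}\sum_{j\le k_0}\sum_{j'\le k}|X_{ij}^\top s_j|\,\|X_{ij'}\| .
\]
A term with $j\ne j'$ has expectation at most $\sqrt{r_0/(Dn)}\sqrt{d/n}$. A term with $j=j'$ has expectation $\sqrt{r_0}/n$. Using only $k_0r_0\le p$, we obtain
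\begin{equation}\label{eq:field}
\E\|\bO\bX^\top\bX s\|_1\le p\Big(\frac p{\sqrt{Ddr_0}}+\frac1{\sqrt{r_0}}\Big).
\end{equation}
This is at most $c_2n/4$ when $C_0$ and $n$ are large. Also $\E\|\bX s\|^2=\|s\|^2$, and
\[
\operatorname{Var}\|\bX s\|^2\le n\E(X_1^\top s)^4\le\frac{3\|s\|^4+k_0r_0^2D}{n}\le Cn+Cc_1n^2 .
\]
Choose $c_1$ so that this is at most $c_2^2n^2/4$ for large $n$. The inequalities of Markov and Chebyshev then give $n\Phi(\mS,\bX)\ge\|s\|^2-2c_2n$ with probability at least $1/2$.

\emph{Case 2: $D\ge c_1n$.} Call block $j$ silent if $X_{ij}^\top\mathsf h_1=0$ for all $i$. This has probability $(1-1/D)^n\ge c_3:=e^{-2/c_1}$. Hence, with probability at least $c_3/2$, at least $c_3k/2$ blocks are silent. Let
\[
\mS=\Big\{w:\ w_j=\lambda_j\one,\ \ 0\le\lambda_j\le1,\ \ \sum_j\lambda_j\ge c_3k/2\Big\}.
\]
On that event, $\Phi(\mS,\bX)=0$. On the other hand, $\|w\|^2\ge c_3^2p/4$ on $\mS$, and $\mS$ lies in a fixed subspace of dimension $k=o(n)$. The least singular value of $\bG$ on this subspace tends to one in probability. Thus $\E\Phi(\mS,\bG)\ge c_3^2\tau/8$ for large $n$. \qed

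\subsection{Proof of Corollary \ref{cor:cube}}
For $L=1$ and $d\le n$,
\[
\delta_n=\max\Big\{\big(d/n^{1-2/q}\big)^{q/(q-2)},\ \big(d/n^{(2q-4)/(3q-4)}\big)^{(3q-4)/(q-2)}\Big\},
\]
and $\delta_n\ge n$ if $d>n$. For $L=\infty$, we have $\delta_n=d^{(2q-2)/(q-2)}/n$. Parts (i) and (iii) follow from Theorems \ref{thm:upper} and \ref{thm:lower}, with $g(x)=\min\{|x-\E\Phi(\mS,\bG)|,1\}$ for the negative statements. For (ii), divide $w$ and $\xi$ by $L_n$, and $R$ by $L_n^2$. This gives \eqref{eq:test} with the bound $CL_n^2\Delta_n$, which tends to zero. \qed

\section{Proof of lemmas and propositions}\label{app:lemmas}

\subsection{Preliminaries}

\begin{lemma}\label{lem:clip}
Let $y\in\R^n$ have independent coordinates. Suppose that each is a sum of independent centered variables bounded by $u$, with total variance at most $\sigma^2$. Let $\bar y$ be $y$ clipped at $x=2(\sigma+u)\ell$. For $h\ge1$, with probability at least $1-2e^{-h}$,
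\[
\|\bar y\|^2\le2\sigma^2n+x^2h,\qquad \|y-\bar y\|_{[t]}^2\le12(\sigma^2+tu)h .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\E\exp(\bar y_i^2/x^2)\le1+2\sigma^2/x^2$ and Markov's inequality.

Bernstein's inequality gives $\Pr(|y_i|>z)\le2e^{-f(z)}$, where $f(z)=z^2/(2\sigma^2+uz)$. Since $f(z)/z$ is increasing, $f(x+z)\ge f(x)+f(z)$. Moreover $f(x)\ge\ell$, and $f(z)\ge z^2/v$ for $z\le t$, where $v=2\sigma^2+tu$. Hence $Q_i=\min\{(y_i-\bar y_i)^2,t^2\}$ satisfies $\Pr(Q_i>z)\le(2/n)e^{-z/v}$ for $z\ge0$. It follows that $\E e^{Q_i/(2v)}\le1+2/n$, so $\sum_iQ_i\le2v(h+2)$ with probability at least $1-e^{-h}$.
\end{proof}

\begin{lemma}\label{lem:U}
For a regular design, with probability at least $1-n^{-5}$,
\[
\max_i\|U_i\|^2\le C\eta^2\ell,\qquad \|\bU v\|^2\le C\big(N_2(v)^2+\eta\|v\|^2\big)\le C\|v\|^2\quad\text{for all }v\in\R^p .
\]
\end{lemma}

\begin{proof}
The variable $\|U_i\|^2$ is a sum of independent nonnegative terms bounded by $16b^2\le\eta^2$, with total mean at most $C\eta^2$. Thus $\E\exp(\|U_i\|^2/\eta^2)\le C$, which gives the first claim.

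The matrix Chernoff inequality \cite[Theorem 1.1]{Tr} implies the following. If $P_i$ are independent positive semidefinite $p\times p$ matrices with $\|P_i\|\le\varrho$ and $\sum_i\E P_i\preceq I$, then $\Pr(\|\sum_iP_i\|\ge e^2)\le pe^{-1/\varrho}$. Apply this to
\[
P_i=\Lambda^{-1/2}U_iU_i^\top\Lambda^{-1/2}\,1_{\{\|U_i\|^2\le C\eta^2\ell\}},\qquad \Lambda=\E\bU^\top\bU+\eta I,
\]
with $\varrho=C\eta\ell\le C\ell^{-11}$. Finally, $N_2(v)\le C\|v\|$ by (R1).
\end{proof}

\subsection{Proof of Lemma \ref{lem:red}}

\emph{Discretization.} Cut $\mS$ by a grid of side $n^{-2}$. Keep one point from each nonempty part, and assign to it the infimum of $R$ over that part. This leaves at most $e^{Cn\ell}$ points. For $\bZ\in\{\bX,\bG\}$ it changes $\Psi$ by at most $\|\bZ\|\sqrt p\,n^{-2}$, whose expectation is at most $C/n$.

\emph{Truncation.} By Minkowski's inequality, $\|X_{ij}\|$ has $L^q$ norm at most $M\nu$. Let $T_{ij}=\{\|X_{ij}\|>b\}$. For finite $q$, \eqref{eq:par} gives
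\begin{equation}\label{eq:tail}
\E\|X_{ij}\|^21_{T_{ij}}\le\frac Cn\Big(\frac D{nb^2}\Big)^{(q-2)/2}\le\frac{CA^{-23}}n,
\qquad
\sum_j\Pr(T_{ij})\le\frac{CA^{-23}}{db^2}\le\frac CA .
\end{equation}
For $q=\infty$ the events $T_{ij}$ are null, since $M\nu\le b$.

Let $\mathcal I$ be the set of rows in which some $T_{ij}$ occurs. Form $\bar\bX$ by redrawing these rows from the law of a row conditioned on $\bigcap_jT_{ij}^c$. The new design has i.i.d.\ rows with independent blocks. Let $F_{\mathcal I}$ and $w^*$ be the minimum and a minimizer of $nH$ with the rows in $\mathcal I$ deleted. Then
\[
0\le\Psi(\mS,\bX w-\xi)^2-F_{\mathcal I}\le\sum_{i\in\mathcal I}(X_i^\top w^*-\xi_i)^2,
\]
and the same holds for $\bar\bX$. Given $\mathcal I$, the deleted rows are independent of $w^*$. For fixed $w\in\mS$, independence of the blocks and \eqref{eq:tail} give
\[
\E(X_i^\top w-\xi_i)^21_{\{i\in\mathcal I\}}\le\sum_j\Big(2\|w_j\|^2\,\E\|X_{ij}\|^21_{T_{ij}}+C\Pr(T_{ij})\Big)\le\frac CA .
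\]
For $\bar X_i$ the corresponding bound is $C\Pr(i\in\mathcal I)\le C/A$. Thus the values of $\Psi^2$ for $\bX$ and $\bar\bX$ differ by at most $Cn/A$ in $L^1$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, we also have
\begin{equation}\label{eq:moments}
\|\E\bar X_i\|\le CA^{-12}n^{-1/2},\qquad \|n\operatorname{Cov}(\bar X_i)-\Sigma\|\le C/A .
\end{equation}
The $q_0$-th moment bound gives $\E\|\bar X_{ij}\|^21_{\{\|\bar X_{ij}\|>\kappa_1/2\}}\le C\nu^2A^{2-q_0}=C\eta^2\nu^2$.

\emph{Finite support.} For each $j$, draw a pool of $n^{10}$ independent copies of $\bar X_{1j}$. Build a design by sampling every block uniformly, with replacement, from its pool. The probability that some pool index is used twice is at most $kn^{-8}$. The unconditional law of this design is therefore within $Cn^{-7}$ of that of $\bar\bX$ in total variation.

Consider the pool averages of $x$, $xx^\top$ and $\|x\|^21_{\{\|x\|>\kappa_1/2\}}$. Since $b\le1$, Chebyshev's inequality shows that all of them are within $n^{-3}$ of their expectations, in Euclidean or Frobenius norm, with probability at least $1-Cn^{-3}$. Fix such pools. The row mean $\mu$ and row covariance $\hat\Sigma/n$ then satisfy the bounds in \eqref{eq:moments}. In particular $\|\mu\|\le\min\{b,\kappa_1/2\}$, so subtracting $\mu$ from each row produces a regular design. The subtraction changes $\Psi$ by at most $\sqrt{np}\,\|\mu\|\le CA^{-12}\sqrt n$.

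Finally, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}\le CA^{-1/2}$. Generating both Gaussian designs from one standard Gaussian matrix shows that their values of $\E\Psi$ differ by at most $C\sqrt{n/A}$. Since $A^{-1}\le\eps^{24}$, Markov's inequality shows that all these errors are absorbed in \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:cap}}
Let $\hat w$ minimize the capped objective. Let $w^{(i)}$ minimize it with row $i$ deleted, breaking ties by a fixed order, so that $w^{(i)}$ is independent of $Z_i$. Adding the two optimality inequalities gives
\[
\rho_i(Z_i^\top\hat w+\zeta_i)\le\rho_i(Z_i^\top w^{(i)}+\zeta_i).
\]
Outside an event of the stated probability, the right side is less than $t_i^2$ for every $i$. Then $|Z_i^\top\hat w+\zeta_i|<t_i$ for every $i$, so the capped and squared objectives agree at $\hat w$. The capped objective is nowhere larger than the squared one, so their minima agree. \qed

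\subsection{Proof of Proposition \ref{prop:dec}}
Write the vector as $y+\bU(w-s)$, where $y=(\bXi-\bU)(w-s)-\bV w$. The block $\Xi_{ij}-U_{ij}$ is the centered restriction of $X_{ij}$ to the event $E_{ij}\cap\{\|X_{ij}\|\le\kappa_1\}$. Under either definition of $E_{ij}$, this event has probability at most $\pi_j/\eta$. By \eqref{eq:cell},
\[
\operatorname{Var}\big((\Xi_i-U_i)^\top(w-s)\big)\le\frac{\kappa_2^2}\eta\sum_j\pi_j\le\frac C{\eta A^2}\le C\eta .
\]
Since $X'_{ij}$ is independent of $E_{ij}$,
\[
\operatorname{Var}(V_i^\top w)\le2\eta\sum_j\E(X_{ij}'^{\top}w_j)^2\le C\eta .
\]
Also $\operatorname{Var}(U_i^\top(w-s))=N_2(w-s)^2/n\le\eta$. This proves the variance bound.

By \eqref{eq:cell} and \eqref{eq:small}, Lemma \ref{lem:clip} applies to $y$ with $u=6\kappa_3$ and $\sigma^2=C\eta$. We have $\kappa_3^2\le\eta$ and $t\kappa_3=A^{-7}\le\eta$. Take $h=Cn\ell$ and a union bound over $w\in\mS$, each with its own cell. With probability at least $1-e^{-n}$, this gives $\|y\|_{[t]}^2\le C\eta\ell^3n\le C\eps n$ for all $w$. On the event of Lemma \ref{lem:U}, \eqref{eq:cell} gives $\|\bU(w-s)\|^2\le C\eta n$. \qed

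\subsection{Proof of Proposition \ref{prop:lln}}
Put $\varphi(x)=\min\{x^2,t'^2\}$. The summands of $\Xi_i^\top s$ are bounded by $Cb\sqrt r\le Ct/A$. Integrating Bernstein's inequality gives $0\le z_s^2-\E\|\zeta(s)\|_{[t']}^2\le1$.

Each $\zeta_i(s)$ is a function of the row $X_i$ alone. By symmetrization and Markov's inequality, it therefore suffices to prove
\begin{equation}\label{eq:rad}
\E\max_s\Big|\sum_i\epsilon_i\,\varphi(\zeta_i(s))\Big|\le C\eps^2n,
\end{equation}
where the $\epsilon_i$ are independent random signs.

Call a finite set $\mA\subset\R^n$ \emph{thin at scale $x$} if
\[
\|a\|\le C\sqrt n\ \text{ and }\ \|a\|_\infty\le x\quad(a\in\mA),\qquad x^2\log(2|\mA|)\le C\eta\ell^2n .
\]
We claim that, with probability at least $1-n^{-4}$, there are $K\le C\ell$ thin sets, depending on $\bX$, such that every representative satisfies
\begin{equation}\label{eq:decomp}
\zeta(s)=a(s)+e(s),\qquad a(s)\in\mA_1+\dots+\mA_K,\qquad \|e(s)\|_{[t]}\le C\ell\sqrt{\eta n}.
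\end{equation}
To prove this, write
\[
\zeta(s)=-\xi-(\bX-\bXi)s+(\bX-\bU)s+\bU s .
\]
The singleton $\{-\xi\}$ is thin. We treat the other three terms in turn.

\emph{Step 1: $(\bX-\bXi)s$.} Its summands are bounded by $2\kappa_3$. Apply Lemma \ref{lem:clip} with $\sigma=C$ and $h=C\eta n$, and take a union bound over representatives. The clipped vectors form a thin set at scale $C\ell$, and each remainder has $\|\cdot\|_{[t]}^2\le C\eta n$.

\emph{Step 2: $(\bX-\bU)s$.} Let $u_m=2^m\kappa_2$, and let $J$ be the least integer with $u_J\ge\kappa_1\sqrt p$. Then $1\le J\le C\ell$. Put $s^0=s$ and $s^J=0$. For $0<m<J$, use \eqref{eq:sud} to partition $\mK_\infty$ into sets of $N_1$-diameter at most $u_m$, and let $s^m$ be a fixed point of the set containing $s$. Then $N_1(s-s^m)\le u_m$ for all $m$.

For $1\le m\le J$, the increment $s^{m-1}-s^m$ has $N_1$ at most $2u_m$ and Euclidean norm at most $2\sqrt p$. It takes at most $e^{h_m/2}$ values, where
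\[
h_1=C\eta n,\qquad h_m=Cn\ell\kappa_1^2/u_m^2\quad(m\ge2).
\]
Since $u_J\le2\kappa_1\sqrt p$, we can choose the constants so that $h_m\ge20\ell$. We also have
\begin{equation}\label{eq:links}
(1+u_m^2+tu_m)\,h_m\le C\eta n .
\end{equation}
For $m=1$, this follows from $u_1\le1$ and $tu_1\le1$. For $m\ge2$, the left side is at most
\[
Cn\ell\big(A^{-2}+\kappa_1^2+t\kappa_1^2/\kappa_2\big)\le Cn\ell A^{-2}.
\]
Apply Lemma \ref{lem:clip} to every vector $(\bX-\bU)(s^{m-1}-s^m)$, with $u=4u_m$, $\sigma=C$ and $h=h_m$. The failure probability is at most $2n^{-10}$ for each $m$. By \eqref{eq:links}, the clipped vectors form a thin set at scale $C(1+u_m)\ell$, and each remainder has $\|\cdot\|_{[t]}^2\le C\eta n$.

\emph{Step 3: $\bU s$.} Fix $\bX$ in the event of Lemma \ref{lem:U}. The seminorm $v\mapsto\|\bU v\|_\infty$ has Gaussian mean at most $C\eta\ell$, and is at most $C\eta\sqrt{\ell p}$ on $\mK_\infty$. Use \eqref{eq:sud} to approximate $s$ in this seminorm by points $\tilde s^m\in\mK_\infty$ at precision $v_m=2^m\sqrt\eta$, for $m\ge0$. Stop with $\tilde s^m=0$ at the first $m$ for which $v_m\ge C\eta\sqrt{\ell p}$.

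The vectors $\bU(\tilde s^{m-1}-\tilde s^m)$ have sup-norm at most $2v_m$ and Euclidean norm at most $C\sqrt n$. There are at most $\exp(Cn\eta^2\ell^2/v_m^2)$ of them, so they form a thin set. The remainder satisfies $\|\bU(s-\tilde s^0)\|^2\le\eta n$. Adding the at most $C\ell$ remainders from the three steps proves \eqref{eq:decomp}.

\emph{Step 4: chaining.} Fix $\bX$ for which \eqref{eq:decomp} holds. By the Cauchy--Schwarz inequality,
\[
\sum_i|\varphi(\zeta_i(s))-\varphi(a_i(s))|\le\|e(s)\|_{[t]}\big(2\|a(s)\|+\|e(s)\|_{[t]}\big)\le C\ell^2\sqrt\eta\,n .
\]
Order the thin sets so that their scales satisfy $x_1\ge\dots\ge x_K$. Let $a^m$ be the sum of the first $m$ components of $a(s)$, with $a^0=0$. Since $|\varphi(x)-\varphi(y)|\le|x-y|(|x|+|y|)$, the vector $(\varphi(a_i^m)-\varphi(a_i^{m-1}))_{i\le n}$ has norm at most $Cx_m\ell\sqrt n$. By the ordering, the number $n_m$ of its possible values satisfies $\log(2n_m)\le C\eta\ell^3n/x_m^2$.

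For a finite set $\mathcal V\subset\R^n$, we have $\E\max_{v\in\mathcal V}|\sum_i\epsilon_iv_i|\le\max_{v}\|v\|\sqrt{2\log(2|\mathcal V|)}$. Each level therefore contributes at most $C\ell^{5/2}\sqrt\eta\,n$. The total is at most $C\ell^{7/2}\eps^6n\le C\eps^2n$. The event on which \eqref{eq:decomp} fails contributes at most $nt^2\cdot n^{-4}\le1$. This proves \eqref{eq:rad}. \qed

\subsection{Proof of Proposition \ref{prop:lin}}

\emph{Step 1: a smooth capped loss.} Fix a smooth even function $\chi$ that is nondecreasing on $[0,\infty)$ and eventually constant, with $\chi(x)\le\min\{x^2,2\}$ and $\chi(x)=x^2$ for $|x|\le1$. Let $t_i=|\zeta_i|+C\ell$ and $\rho_i(x)=t_i^2\chi(x/t_i)$. Then $2t_i^2\le t^2$ and $\sum_it_i^2\le Cn\ell^2$, and the first three derivatives of $\rho_i$ are bounded by $Ct_i$. Put
\[
\mathcal H(w,\bZ)=\sum_i\rho_i(Z_i^\top w+\zeta_i)+nR(w),\qquad F(\bZ)=\min_{w\in\mC}\mathcal H(w,\bZ).
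\]
For $\bZ\in\{\bW,\bG^W\}$, we have
\begin{equation}\label{eq:sand}
F(\bZ)\le\Psi_t(\mC,\bZ w+\zeta)^2\le\Psi(\mC,\bZ w+\zeta)^2 .
\end{equation}
Moreover $\Pr(|Z_i^\top w|\ge C\ell)\le n^{-2}$ for $w\in\mC$, by \eqref{eq:small} and Bernstein's inequality or by the Gaussian tail bound. Lemma \ref{lem:cap} shows that equality holds throughout \eqref{eq:sand} with probability at least $1-1/n$.

Let $\bar F=\E F(\bG^W)$. The variable $F(\bG^W)$ is a $C\ell\sqrt n$-Lipschitz function of a standard Gaussian matrix, so
\begin{equation}\label{eq:mgf}
\E\exp\big(\pm\eps^3(F(\bG^W)-\bar F)\big)\le e^{C\eps^6\ell^2n}\le e^{C\eps^4n}.
\end{equation}
By \eqref{eq:gc}, \eqref{eq:sand} and \eqref{eq:mgf}, the relations $|F-\bar F|\le C\eps n$, $F=\Psi^2$ and $|\Psi-\psi_\mC(\|\zeta\|)|\le\sqrt{\eps n}$ hold together for $\bG^W$ with positive probability. Hence
\begin{equation}\label{eq:center}
\big|\bar F^{1/2}-\psi_\mC(\|\zeta\|)\big|\le C\sqrt{\eps n}.
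\end{equation}

\emph{Step 2: multiplicative replacement.} Let $\beta=\eps^{-2}$, $a=\pm\eps^5$, and
\[
\mathcal Z(\bZ)=\sum_{w\in\mC}e^{-\beta\mathcal H(w,\bZ)}.
\]
We pass from $\bW$ to $\bG^W$ one block at a time. When replacing block $(i,j)$, condition on all other blocks. Let $\mathcal Z_0$ and $\langle\cdot\rangle$ be the partition function and the Gibbs average over $w\in\mC$ with this block set to zero. Both are independent of the block being replaced.

Let $x$ be $W_{ij}$ or $G^W_{ij}$. With $\alpha x$ in position $(i,j)$, where $0\le\alpha\le1$, the partition function is $\mathcal Z_0f(\alpha)$. Here $f(\alpha)=\langle e^{\Gamma_\alpha}\rangle$, and $\Gamma_\alpha(w)$ is $-\beta$ times the resulting change in the $i$-th loss. Put $Q(w)=C\beta t_i|x^\top w_j|$. Since $\beta t_i\ge1$, we have $|\Gamma_\alpha|\le Q$ and $|\partial_\alpha^m\Gamma_\alpha|\le Q^m$ for $m=1,2,3$. Consequently,
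\[
\max\{f,1/f\}\le\langle e^Q\rangle,\qquad |f^{(m)}|\le C\langle Q^me^Q\rangle .
\]
By Chebyshev's association inequality, a product of averages of nonnegative increasing functions of $Q$ is at most the average of their product. Therefore
\[
|(f^a)'''|\le C\langle e^Q\rangle^4\Big(\langle Q^3e^Q\rangle+\langle Qe^Q\rangle\langle Q^2e^Q\rangle+\langle Qe^Q\rangle^3\Big)\le C\langle Q^3e^{7Q}\rangle .
\]
For each $w\in\mC$, \eqref{eq:small} shows that $x^\top w_j$ is either bounded by $4\kappa_3$ or Gaussian with standard deviation at most $4\kappa_3$. Since $\beta t_i\kappa_3\le\eps^{-2}A^{-7}\le1$, in both cases
\[
\E_x\langle Q^3e^{7Q}\rangle\le C(\beta t_i\kappa_3)^3,\qquad
\E_xf(1)^a\ge\big(\E_x\langle e^Q\rangle\big)^{-1}\ge c .
\]
Now $f(0)=1$, and the first two derivatives of $f^a$ at zero are linear and quadratic in $x$. Their expectations agree for the two choices of $x$. By Taylor's formula, the ratio of the two conditional expectations of $\mathcal Z^a$ is at most $1+C(\beta t_i\kappa_3)^3$.

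We have $k\kappa_3^3t\le C/A$, so
\[
\sum_{i,j}(\beta t_i\kappa_3)^3\le\beta^3k\kappa_3^3\,t\sum_it_i^2\le C\eps^{-6}A^{-1}\ell^2n\le C\eps^4n .
\]
Multiplying over all replacements gives $\E\mathcal Z(\bW)^a\le e^{C\eps^4n}\,\E\mathcal Z(\bG^W)^a$.

\emph{Step 3: tails.} For every design, $|a\log\mathcal Z+a\beta F|\le\eps^5\log|\mC|\le C\eps^4n$. Since $a\beta=\pm\eps^3$, Step 2 and \eqref{eq:mgf} give $\E\exp(\pm\eps^3(F(\bW)-\bar F))\le e^{C\eps^4n}$. By Markov's inequality,
\[
\Pr\big(|F(\bW)-\bar F|>C\eps n\big)\le2e^{-\eps^4n}.
\]
The lower tail of $T$ follows from this bound, \eqref{eq:center} and the first inequality in \eqref{eq:sand}. For the upper tail, use instead that \eqref{eq:sand} is an equality with probability at least $1-1/n$. \qed

\section{Proof for applications}

\subsection{Proof of Corollary \ref{cor:est}}
If $\hat w_\bX\in\mS$, then $\Phi(\mS,\bX)=\Phi(\mK_L,\bX)$. One of these two minima then differs from its Gaussian expectation by at least $\rho_0/2$. If $\rho_0>2C\Delta_n$, Theorem \ref{thm:upper} bounds the probability of this event by $2C\Delta_n$. Otherwise the claim is trivial. \qed

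\subsection{Proof of Theorem \ref{thm:ridge}}
We first bound $\|\bX\|$. Consider a matrix whose entries are independent signs times fixed magnitudes. By \cite[Theorem 3.1]{BvH} and the comparison of signs with Gaussian variables, its expected norm is at most $C(\sigma_1+\sigma_2+\sigma_*\sqrt\ell)$, where $\sigma_1$, $\sigma_2$ and $\sigma_*$ are the largest row norm, column norm and entry magnitude.

Given its support, $\bX\bO^\top$ is such a matrix, with $\sigma_1^2=p/n$ and $\sigma_*^2=d/n\le1/\ell$. Each squared column norm is $d/n$ times a binomial variable of mean $n/d\ge\ell$, so $\sigma_2\le C$ with probability tending to one. The norm is a convex $\sigma_*$-Lipschitz function of the signs. Talagrand's concentration inequality therefore gives $\|\bX\|\le C$ with probability tending to one. The same bound holds for $\bG$.

For $\bZ\in\{\bX,\bG\}$, the normal equations read
\[
\lambda\hat\theta_\bZ=\bZ^\top\bZ\one+\bZ^\top\xi-\bZ^\top\bZ\hat\theta_\bZ .
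\]
If $\|\bZ\|\le C$ and $\sigma_0\le1$, then $\|\hat\theta_\bZ\|\le C\sqrt n/\lambda$, and so
\[
\big|\lambda\|\bO\hat\theta_\bZ\|_1-\|\bO\bZ^\top\bZ\one\|_1\big|\le C(\sigma_0+\lambda^{-1})\,p .
\]
Choose $\sigma_0$ and $\lambda_0$ so that the right side is at most $\sqrt\tau\,p/8$.

Apply \eqref{eq:field} with $s=\one$, $r_0=d$ and $k_0=k$. It gives
\[
\frac1p\,\E\|\bO\bX^\top\bX\one\|_1\le\frac p{d^{3/2}}+\frac1{\sqrt d}\longrightarrow0 .
\]
On the other hand, \eqref{eq:gfield} and $\|\bO\one\|_1=p/\sqrt d$ give
\[
\frac1p\|\bO\bG^\top\bG\one\|_1=\sqrt{\frac{2p}{\pi n}}+o_{\Pr}(1).
\]
Since $\sqrt{2p/(\pi n)}\ge\frac34\sqrt\tau$, both claims follow. \qed

\end{document}
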